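# Stochastic Quasi-Newton Methods with Additive Oracle Complexity for Self-Concordant Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an average or expectation of convex functions of $n$ variables, given gradients and Hessian-vector products of one sample at a time. We show that the Hessian of an average of $m$ such functions can be approximated within a factor $1\pm\alpha$ from $\tilde O(m+n/\alpha^2)$ products in expectation, with no assumption on ranks or conditioning. Direct evaluation takes $mn$ products. The estimator runs SR1 on each sample and stops at a random tolerance.

For a standard self-concordant objective whose initial gap is at most $\Delta$, where $\Delta\ge1$, the resulting method minimizes a finite sum with $\tilde O((m+n)\Delta)$ oracle calls. Under affine-invariant bounds $\beta$ and $\sigma^2$ on the sample Hessians and gradient noise, it minimizes an expected value to accuracy $\epsilon$ with $\tilde O((n+\beta+\sigma^2)\Delta+\sigma^2/\epsilon)$ calls. The condition number does not enter, even through a logarithm.

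We prove lower bounds that match up to logarithms, for Hessian approximation and for minimization with bounded $\Delta$. All counts assume exact arithmetic.

## Introduction

We study the problem
$$\min_x F(x)=\mathbb E_\xi f(x,\xi),$$
where each $f(\cdot,\xi)$ is convex. A finite sum $F=\frac1m\sum_i f_i$ is the special case in which $\xi$ is uniform on $m$ known indices.

Zhou, Gao and Goldfarb (2017) combine sampling with the curvature-adaptive steps of Gao and Goldfarb (2019). Their method SA-BFGS converges R-superlinearly, almost surely, when the sample sizes grow faster than geometrically. That result counts iterations, and its constants depend on the condition number. It leaves open how much sampling work is needed to remove ill-conditioning.

One curvature pair describes only one of $n$ directions, and a reliable pair requires a whole batch. Learning the Hessian therefore appears to cost the *product* of the dimension and the batch size. We show that their *sum* suffices, up to logarithms.

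1. Any sum of $m$ positive semidefinite matrices can be approximated spectrally from $\tilde O(m+n/\alpha^2)$ products with individual summands (Theorem B.1).
2. For self-concordant $F$, this gives the two minimization bounds in the abstract (Theorem C.1). Under the same noise assumptions, one further step attains the statistical error of empirical risk minimization with leading constant one (Theorem C.5).
3. The first bound is nearly optimal whenever it is below $mn$, and the minimization bounds are nearly optimal for bounded $\Delta$ (Theorem D.1). For finite sums, the dependence on $\Delta$ cannot be polylogarithmic (Theorem D.3).

**Earlier work.** The comparison is clearest for an average of convex quadratics. Let $\kappa$ be the smoothness constant of the components divided by the strong convexity constant of $F$. Up to logarithms, the bounds known to us in this oracle model are as follows.

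| Approach | Oracle calls |
|---|---|
| Accelerated variance reduction (Allen-Zhu, 2017) | $m+\sqrt{m\kappa}$ |
| Conjugate gradients or a quasi-Newton method on the full sum | $mn$ |
| Sample $\tilde O(n)$ components by leverage, then read each in full | $m+n^2$ |
| This paper, with a matching lower bound | $m+n$ |

For ill-conditioned problems with $m=n$, the cost falls from $n^2$ to $n$. The $\sqrt{m\kappa}$ lower bound of Woodworth and Srebro (2016) needs a large dimension, so there is no conflict.

Recent global analyses of BFGS (Jin & Mokhtari, 2025; Yu et al., 2025) use a full gradient for each update. Incremental quasi-Newton methods (Mokhtari et al., 2018; Liu et al., 2024) learn an $n\times n$ matrix for every component. For expected values, Frostig et al. (2015) match empirical risk minimization once the sample size exceeds a threshold that grows with $\kappa$. Forming a subsampled Hessian removes $\kappa$, but takes about $n\beta$ products.

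Additive bounds are known when factors of the component Hessians are available, as in regression (Spielman & Srivastava, 2011; Cohen et al., 2015; Ghadiri et al., 2024). A Hessian-vector oracle supplies no such factor. We avoid the need for one by combining three known ideas:

- greedy quasi-Newton updates (Rodomanov & Nesterov, 2021; Lin et al., 2022);
- random truncation with reweighting (Rhee & Glynn, 2015);
- the repeated halving of Cohen et al. (2015).

The main new step is Lemma B.3. It shows that a randomly stopped SR1 run has both a small random part and a small expected length.

## A. The Sampling Framework

An *oracle call* names a sample $\xi$ and a point $x$. It returns either $f(x,\xi)$ and $\nabla f(x,\xi)$, or one product $\nabla^2f(x,\xi)v$. In a finite sum any index may be named. Otherwise samples are drawn independently, may be reused, and reveal nothing except through calls.

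Write $g=\nabla F$ and $G=\nabla^2F$, and define
$$\|v\|_x^2=v^TG(x)v,\qquad \|v\|_{x,*}^2=v^TG(x)^{-1}v,\qquad \nu(x)=\|g(x)\|_{x,*}.$$

**Assumptions:**

1. Each $f(\cdot,\xi)$ is convex and $C^2$ on an open convex set $\mathcal X\subseteq\mathbb R^n$, with $g=\mathbb E\nabla f$ and $G=\mathbb E\nabla^2f$.

2. $F$ is standard self-concordant: it is closed and $C^3$ on $\mathcal X$, and $|D^3F(x)[v,v,v]|\le2\|v\|_x^3$. Moreover $G\succ0$, a minimizer $x^*$ exists, and we know a number $\Delta\ge1$ with $F(x_0)-F(x^*)\le\Delta$.

3. (Not needed for finite sums.) We know $\beta\ge1$ and $\sigma\ge0$ such that, on $\mathcal D=\{x:F(x)\le F(x^*)+\Delta\}$,
$$\nabla^2f(x,\xi)\preceq\beta G(x)\ \text{ for all }\xi,\qquad \mathbb E\|\nabla f(x,\xi)-g(x)\|_{x,*}^2\le\sigma^2+\beta\nu(x)^2.$$

All three are invariant under affine changes of variables. The hypothesis $\ell I\preceq\nabla^2f\preceq LI$ of Zhou et al. gives the Hessian bound in Assumption 3 with $\beta=L/\ell$, but $\beta$ can be arbitrarily smaller than this ratio.

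We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$. The notation $\tilde O$ hides fixed powers of the logarithms of $m,n,\beta,\Delta,1/\alpha,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

Our upper bounds use two standard results.

**Theorem A.1** (Section 4.1, (Nesterov, 2004)). *Under Assumption 2, let $x\in\mathcal X$ and $r=\|y-x\|_x$.*

1. *If $y\in\mathcal X$, then $F(y)\ge F(x)+g(x)^T(y-x)+\frac{r^2}{2(1+r)}$.*
2. *If $r<1$, then $y\in\mathcal X$, $F(y)\le F(x)+g(x)^T(y-x)+\frac{r^2}{2(1-r)}$, and $(1-r)^2G(x)\preceq G(y)\preceq(1-r)^{-2}G(x)$.*
3. *If $\nu(x)\le\frac12$, then $F(x)-F(x^*)\le\nu(x)^2$.*

**Theorem A.2** (Theorem 1.4, (Tropp, 2012)). *Let $Z_i$ be independent, centered, symmetric $n\times n$ matrices with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le v$. Then*
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

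**Corollary A.3.** *Let $M\succ0$, and let $Y_i$ be independent with $0\preceq Y_i\preceq RM$ and $\sum\mathbb EY_i\preceq M$. For $0<\alpha\le1$, we have $\pm\sum(Y_i-\mathbb EY_i)\preceq\alpha M$ except with probability at most $2ne^{-\alpha^2/(3R)}$.*

*Proof.* Apply Theorem A.2 to $M^{-1/2}(Y_i-\mathbb EY_i)M^{-1/2}$, with $v=R$. ∎

## B. Accuracy of Randomly Stopped SR1

This section proves the following result.

**Theorem B.1.** *Let $A_1,\dots,A_m\succeq0$ be $n\times n$ matrices with sum $A$. Let $\alpha,\delta\in(0,1)$ and $\Lambda=\lceil4\log(2mn/\delta)\rceil$. There is a procedure which, with probability at least $1-\delta$, returns a matrix $B$ with*
$$(1-\alpha)A\preceq B\preceq(1+\alpha)A.$$
*Its expected number of products $A_iv$ is $O(m\Lambda+n\Lambda^4/\alpha^2)$.*

Fix $\alpha_0=\alpha/10$, $\theta=\alpha_0^2/(6\Lambda^2)$ and $q=2\Lambda$. We first treat a single matrix $P\succeq0$.

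**Randomly stopped SR1.** Draw $U$ uniformly from $[0,1]$. Set $S=X=0$ and $p=1$, and repeat the following steps.

1. Draw $w$ uniformly from the unit sphere and compute $(P-S)^qw$. If this vector is zero, return $X$. Otherwise normalize it to a unit vector $s$, and set $r=Ps-Ss$ and $\mu=s^Tr$.
2. If $\mu<\theta\max\{U,1/m\}$, return $X$.
3. Update, in this order,
$$p\leftarrow\min\{p,\mu/\theta\},\qquad S\leftarrow S+\frac{rr^T}{\mu},\qquad X\leftarrow X+\frac{rr^T}{p\mu}.$$

The update of $S$ is the SR1 formula for the pair $(s,Ps)$. The output $X$ weights each update by the reciprocal of the probability of reaching it. Each pass through the loop uses at most $q+1$ products.

For the analysis, draw all vectors $w$ in advance and consider the run with step 2 omitted. Index its updates by $j\ge1$, and write $R_j=P-S_j$, with $R_0=P$ and $p_0=1$. Then
$$R_j=R_{j-1}-\frac{R_{j-1}s_js_j^TR_{j-1}}{s_j^TR_{j-1}s_j}.$$
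Thus $0\preceq R_j\preceq R_{j-1}$ and $R_js_j=0$, and each update lowers the rank by one. Almost surely the residual reaches zero within $n$ updates. None of these quantities depends on $U$.

We call the run *regular* if $\mu_j\ge\frac12\|R_{j-1}\|$ for every $j$. The first lemma is the usual estimate for the power method.

**Lemma B.2.** *The run is regular with probability at least $1-n^{3/2}e^{-\Lambda}$.*

*Proof.* Scale a nonzero residual so that its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. In its eigenbasis,
$$\sum_aw_a^2\lambda_a^{2q}\big(\lambda_a-\tfrac12\big)\ge\tfrac12\big(w_1^2-4^{-q}\big).$$
So $\mu\ge\frac12$ unless $|w_1|<2^{-q}$. The latter event has probability at most $\sqrt n\,2^{-q}\le\sqrt n\,e^{-\Lambda}$. There are at most $n$ updates. ∎

**Lemma B.3.** *Fix vectors $w$ for which the run is regular, so that only $U$ is random. Then:*

1. *$0\preceq P-\mathbb EX\preceq(2\theta/m)I$.*
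2. *$X=X^0+Y$, where $X^0\succeq0$ does not depend on $U$ and $0\preceq Y\preceq2\theta(1+\log m)I$.*
3. *The expected number of updates is at most $\frac3\theta\operatorname{Tr}\big(P(P+I)^{-1}\big)$.*

*Proof.* Let $J$ be the last index with $p_J\ge1/m$. Update $j$ is performed exactly when $j\le J$ and $U\le p_j$. Therefore
$$X=\sum_{j=1}^J\frac{\mathbf 1\{U\le p_j\}}{p_j}(R_{j-1}-R_j),\qquad \mathbb EX=P-R_J.$$
Either $R_J=0$, or $\|R_J\|\le2\mu_{J+1}<2\theta/m$. This proves the first statement.

Let $X^0$ collect the terms with $p_j=1$. If no terms remain, take $Y=0$. Otherwise the remaining indices form an interval $j_0\le j\le J$, on which $\theta p_j=\min_{l\le j}\mu_l$. The residuals decrease, so regularity gives $R_{j-1}\preceq2\theta p_jI$. Summation by parts yields
$$
\begin{aligned}
Y&\preceq\frac{R_{j_0-1}}{p_{j_0}}+\sum_{j=j_0+1}^J\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big)R_{j-1}\\
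&\preceq2\theta\Big(1+\sum_{j=j_0+1}^J\Big(1-\frac{p_j}{p_{j-1}}\Big)\Big)I.
\end{aligned}
$$
The last sum is at most $\log(p_{j_0}/p_J)\le\log m$. This proves the second statement.

For the third, put $d(R)=\operatorname{Tr}(R(R+I)^{-1})=n-\operatorname{Tr}((R+I)^{-1})$. The matrix $(R_j+I)^{-1}-(R_{j-1}+I)^{-1}$ is positive semidefinite, so its trace is at least its quadratic form at $s_j$. Since $R_js_j=0$,
$$
\begin{aligned}
d(R_{j-1})-d(R_j)&\ge1-s_j^T(R_{j-1}+I)^{-1}s_j\\
&=s_j^TR_{j-1}(R_{j-1}+I)^{-1}s_j\\
&\ge\frac{\mu_j}{1+2\mu_j}\ge\frac{\min\{1,\mu_j\}}3\ge\frac{\theta p_j}3.
\end{aligned}
$$
Summing over $j$ bounds the expected number of updates, which is $\sum_{j\le J}p_j$. ∎

The procedure can be run *relative to* a known matrix $B=CC^T\succ0$. To do so, apply it to $C^{-1}A_iC^{-T}$, and convert the output $X$ to $X_i=CXC^T$.

**Lemma B.4.** *Let $\mathcal I\subseteq\{1,\dots,m\}$ and $A_{\mathcal I}=\sum_{i\in\mathcal I}A_i$. Run the procedure relative to $B$, independently for each $i\in\mathcal I$. Except with probability at most $3mn^{3/2}e^{-\Lambda}$, all runs are regular and*
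$$\pm\Big(\sum_{i\in\mathcal I}X_i-A_{\mathcal I}\Big)\preceq\alpha_0(A_{\mathcal I}+2B).$$
*Given any vectors $w$ that make all runs regular, the expected total number of updates is at most*
$$\frac3\theta\sum_{i\in\mathcal I}\operatorname{Tr}\big(A_i(A_i+B)^{-1}\big).$$

*Proof.* By Lemma B.2, some run is irregular with probability at most $mn^{3/2}e^{-\Lambda}$. Condition on vectors $w$ for which all runs are regular.

By Lemma B.3, the random parts $Y_i$ are independent, with $0\preceq Y_i\preceq2\theta\Lambda B$ and $\sum\mathbb EY_i\preceq A_{\mathcal I}$. Apply Corollary A.3 with $M=A_{\mathcal I}+B$ and $R=2\theta\Lambda=\alpha_0^2/(3\Lambda)$. The fluctuation lies between $\pm\alpha_0M$ except with probability $2ne^{-\Lambda}$. The total bias is at most $2\theta B\preceq\alpha_0B$.

The count of updates is Lemma B.3(3) in the original coordinates. ∎

We also need an initial reference matrix. Its quality does not matter, provided that it has the correct kernel and does not overestimate $A$.

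**Lemma B.5.** *With at most $m+n$ products, we can find $0\preceq B_0\preceq\alpha_0A$ such that $\ker B_0=\ker A$ almost surely.*

*Proof.* Start from $M=0$ and visit the indices in order, stopping if $M$ becomes nonsingular. At index $i$, draw a standard Gaussian $s\in\ker M$ and compute $y=A_is$. If $y=0$, move to the next index. Otherwise add $yy^T/(s^Ty)$ to $M$ and repeat.

Each addition removes $s$ from the kernel, so there are at most $n$ additions. Each added matrix is at most $A_i$, so $M\preceq nA$. When $y=0$, almost surely $A_i$ vanishes on the whole current kernel. Hence the final kernel is $\ker A$. Take $B_0=\alpha_0M/n$. ∎

*Proof of Theorem B.1.* After restricting to the range of $B_0$, we may assume $B_0\succ0$. Relabel the matrices by a uniformly random permutation, and put $M_t=B_0+\sum_{i\le t}A_i$.

Start with $t=0$ and $B=B_0$. In each round, set $t'=\min\{m,\max\{1,2t\}\}$ and apply Lemma B.4 to $\{1,\dots,t'\}$, relative to $B$. Then replace $B$ by $B'=B_0+\sum_{i\le t'}X_i$, and $t$ by $t'$. Stop when $t=m$. There are $\lceil\log_2m\rceil+1\le m$ rounds, and the values of $t'$ sum to at most $3m$.

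*Accuracy.* By a union bound, the conclusion of Lemma B.4 holds in every round except with probability at most
$$3m^2n^{3/2}e^{-\Lambda}\le\frac{\delta}{mn}.$$
Suppose that it does. If $\frac12M_t\preceq B\preceq2M_t$, as is true initially, then
$$\pm(B'-M_{t'})\preceq\alpha_0(M_{t'}+4M_t)\preceq5\alpha_0M_{t'}.$$
Since $5\alpha_0\le\frac12$, the hypothesis passes to the next round. At the end $M_m=A+B_0$, so
$$\pm(B-A)\preceq\big(5\alpha_0(1+\alpha_0)+\alpha_0\big)A\preceq\alpha A.$$

*Cost.* Consider one round, and write $\tau_i=\operatorname{Tr}(A_i(A_i+M_t)^{-1})$. The old indices satisfy
$$\sum_{i\le t}\tau_i\le\sum_{i\le t}\operatorname{Tr}(A_iM_t^{-1})\le n.$$
For a new index $i>t$, exchangeability gives
$$\mathbb E\tau_i=\mathbb E\operatorname{Tr}(A_{t+1}M_{t+1}^{-1})=\frac1{t+1}\,\mathbb E\sum_{j\le t+1}\operatorname{Tr}(A_jM_{t+1}^{-1})\le\frac n{t+1}.$$
There are at most $t+1$ new indices, so $\mathbb E\sum_{i\le t'}\tau_i\le2n$.

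Let $\mathcal E$ be the event that $B\succeq\frac12M_t$ and all runs of this round are regular. It is independent of this round's variables $U$. On $\mathcal E$ we have $(A_i+B)^{-1}\preceq2(A_i+M_t)^{-1}$. By Lemma B.4, $\mathcal E$ therefore contributes at most $12n/\theta$ to the expected number of updates. Its complement has probability at most $1/(mn)$, and so contributes at most one.

Every run has one final pass without an update. The expected number of products is thus at most
$$m+n+(q+1)\Big(3m+\big(\lceil\log_2m\rceil+1\big)\big(12n/\theta+1\big)\Big)=O\big(m\Lambda+n\Lambda^4/\alpha^2\big).\qquad∎$$

The procedure stores a constant number of $n\times n$ matrices. It uses $O(n^2)$ arithmetic operations per product, and one factorization per round.

The next result allows the products to be replaced by gradient differences.

**Proposition B.6.** *Fix $m,n,\alpha,\delta$ and $0<a\le b$. There is $\varrho>0$ with the following property. If $aI\preceq A_i\preceq bI$ for all $i$, and each product $A_iv$ has error at most $\varrho\|v\|$, then Theorem B.1 holds with accuracy $2\alpha$ and failure probability $2\delta$.*

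*Proof.* Use $B_0=\alpha_0aI$ and allow at most $n$ passes in each run. In each round, multiply $\theta$ by an independent uniform number from $[\frac12,1]$. For exact products, these changes affect only the constants in the proof above. Moreover, almost surely all denominators are now positive and no test in step 2 is a tie.

Suppose that no $\varrho$ works. Then there are instances with $\varrho\to0$ on which either the failure probability exceeds $2\delta$, or the expected cost exceeds the bound for exact products by more than one. Pass to a subsequence along which the matrices converge, and use the same random numbers for all instances.

Almost surely, the computations eventually take the same branches as the exact computation on the limiting instance, and their outputs converge to its output. The limiting sum is positive definite and the number of products is bounded. Bounded convergence now contradicts both alternatives. ∎

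## C. Convergence of SA-SR1

At iteration $k$, the method SA-SR1 uses Theorem B.1 to form an approximation $B_k$ of $G(x_k)$. It then forms a gradient estimate $g_k$ and sets
$$\eta_k=\sqrt{g_k^TB_k^{-1}g_k},\qquad x_{k+1}=x_k-\frac{B_k^{-1}g_k}{1+4\eta_k}.\tag{1}$$
With curvature measured by $B_k$, the adaptive step size of Gao and Goldfarb is $1/(1+\eta_k)$. The factor 4 leaves room for sampling errors. A run is abandoned if $B_k$ is singular or an iterate leaves $\mathcal X$.

**Theorem C.1.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, SA-SR1 reaches $F(x_K)-F(x^*)\le\epsilon$ after $K=O(\Delta+\log\epsilon^{-1})$ iterations. Its expected number of oracle calls is:*

1. *$O\big(K(m\Lambda+n\Lambda^4)\big)$ for a finite sum, where $\Lambda=\log(2mnK/\delta)$;*
2. *$\tilde O\big((n+\beta+\sigma^2)\Delta+\sigma^2/\epsilon\big)$ for an expected value that also satisfies Assumption 3.*

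Write $D_k=F(x_k)-F(x^*)$. We begin with the effect of one step.

**Lemma C.2.** *Suppose that $\pm(B_k-G(x_k))\preceq G(x_k)/100$ and*
$$\|g_k-g(x_k)\|_{x_k,*}\le\zeta+\nu(x_k)/40,\qquad 0\le\zeta\le1/80.$$
*Then $x_{k+1}\in\mathcal X$, and*
$$D_{k+1}\le\max\Big\{D_k-\tfrac1{80}\min\{1,D_k\},\ 2000\zeta^2\Big\}.$$

*Proof.* We drop the index $k$. Let $t=1/(1+4\eta)$, and let $e$ be the dual norm of the gradient error. The step has local norm at most $1.01t\eta\le0.2525$. Theorem A.1(2) gives $x_{k+1}\in\mathcal X$ and
$$D_{k+1}-D\le-t\eta^2+1.01te\eta+0.7t^2\eta^2\le t(1.01e\eta-0.3\eta^2).\tag{2}$$

Suppose first that $\nu\ge40\zeta$. Then $e\le\nu/20$, so $\eta\ge0.9\nu$ and $1.01e\le0.06\eta$. By (2),
$$D-D_{k+1}\ge\frac{0.24\eta^2}{1+4\eta}\ge\frac{\nu^2}{6(1+4\nu)}\ge\frac{\min\{1,D\}}{72}.$$
The last inequality is immediate for $\nu\ge\frac12$, and follows from Theorem A.1(3) otherwise.

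Now suppose that $\nu<40\zeta\le\frac12$. Then $D\le1600\zeta^2$ and $e\le2\zeta$. The right side of (2) is at most $4\zeta^2$, which gives the claim. ∎

For expected values, the next two lemmas supply the required estimates.

**Lemma C.3.** *Under Assumptions 1–3, let $x\in\mathcal D$ and $\alpha,\delta\in(0,1)$. With $\tilde O((n+\beta)/\alpha^2)$ calls in expectation, we can find $B$ such that $\pm(B-G(x))\preceq\alpha G(x)$ with probability at least $1-\delta$.*

*Proof.* Draw $\lceil27\beta\alpha^{-2}\log(4n/\delta)\rceil$ samples. By Corollary A.3, their average Hessian is within a factor $1\pm\alpha/3$ of $G(x)$, except with probability $\delta/2$. Apply Theorem B.1 to this average with parameters $\alpha/3$ and $\delta/2$. ∎

The gradient estimate is the median-of-means device of Nemirovski and Yudin (1983).

**Lemma C.4.** *Under Assumptions 1–3, let $x\in\mathcal D$ and $\zeta>0$. Suppose that we know $B$ with $\pm(B-G(x))\preceq G(x)/100$. With $O((\beta+\sigma^2/\zeta^2)\log(2/\delta))$ calls, we can find $\hat g$ such that, with probability at least $1-\delta$,*
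$$\|\hat g-g(x)\|_{x,*}\le\zeta+\nu(x)/40.$$

*Proof.* Form $\lceil8\log(2/\delta)\rceil$ independent averages of $b$ sample gradients each, and put $V=\sigma^2+\beta\nu(x)^2$. By Chebyshev's inequality, each average is within $2\sqrt{V/b}$ of $g(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close, except with probability $\delta$.

In the norm defined by $B^{-1}$, choose the average $\hat g$ that is the center of the smallest ball containing more than half of the averages. That ball contains a close average, and its radius is at most the diameter of the set of close averages. After converting norms, the error of $\hat g$ is at most $7\sqrt{V/b}$. Take $b=\lceil280^2\beta+49\sigma^2/\zeta^2\rceil$. ∎

*Proof of Theorem C.1.* Define
$$\Delta_0=\Delta,\qquad\Delta_{k+1}=\Delta_k-\tfrac1{80}\min\{1,\Delta_k\},\qquad\zeta_k^2=\frac{\min\{1,\Delta_{k+1}\}}{6400}.$$
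Let $K$ be the first index with $\Delta_K\le\epsilon$. Then $K=O(\Delta+\log\epsilon^{-1})$ and $\sum_{k<K}\zeta_k^{-2}=O(\Delta+1/\epsilon)$.

For a finite sum, use the exact gradient and Theorem B.1 with $\alpha=1/100$. For an expected value, use Lemma C.3 with $\alpha=1/100$ and Lemma C.4 with $\zeta=\zeta_k$. Give each estimate failure probability $\delta/(2K)$.

The map $D\mapsto D-\min\{1,D\}/80$ is increasing, and $2000\zeta_k^2\le\Delta_{k+1}$. As long as all estimates succeed, Lemma C.2 therefore gives $D_k\le\Delta_k$ by induction, and in particular $x_k\in\mathcal D$. A union bound proves the accuracy claim.

The cost bounds for the estimates hold whether or not earlier estimates succeeded. Summing them gives the stated totals. ∎

**Quadratics.** For a finite sum of quadratics, one matrix $B$ with $\alpha=1/3$ suffices. The iteration $x\mapsto x-B^{-1}g(x)$ then at least halves the error in the $G$-norm. Relative accuracy $\epsilon$ thus costs $\tilde O(m+n)$ calls, whatever the initial gap. Each product is exactly a difference of two gradients.

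**Gradients alone.** Suppose also that $\mathcal X=\mathbb R^n$, $G\succeq\ell I$, $\nabla^2f\preceq LI$, and the sample Hessians are $L_H$-Lipschitz, with known constants. Add a small multiple of $\alpha\ell I$ to each sample Hessian and apply Proposition B.6. Every product can then be replaced by
$$\frac{\nabla f(x+hv,\xi)-\nabla f(x,\xi)}{h}$$
for sufficiently small $h$. The constants $\ell,L,L_H$ affect $h$, but not the number of calls.

We now add one final step, in the manner of classical one-step estimators. Let $\sigma_*^2=\mathbb E\|\nabla f(x^*,\xi)\|_{x^*,*}^2$, so that $\sigma_*\le\sigma$. For samples $\xi_1,\dots,\xi_N$, put
$$z_N=-G(x^*)^{-1}\frac1N\sum_{i=1}^N\nabla f(x^*,\xi_i).$$
This is the leading term in the error of the empirical risk minimizer, and $\mathbb E\|z_N\|_{x^*}^2=\sigma_*^2/N$.

**Theorem C.5.** *There are absolute constants $c,C>0$ for which the following holds. Let Assumptions 1–3 hold with $\sigma>0$, and let $\delta\in(0,1)$. Put $N_0=(n+\beta+\sigma^2)\Delta$, and suppose that*
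$$u=(N_0/N)^{1/4}\le c/\log(6n/\delta).$$
*With $N+\tilde O(uN)$ calls in expectation, we can compute $\hat x$ such that, for an event $\mathcal E$ of probability at least $1-\delta$,*
$$\Big(\mathbb E\big[\|\hat x-x^*-z_N\|_{x^*}^2\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le\frac{Cu\sigma}{\sqrt N}.$$
*Here $\tilde O$ also hides logarithms of $N$ and $N/\sigma^2$.*

*Proof.* Obtain $x$ from Theorem C.1 with $\epsilon=\sigma^2/(uN)\le u^3$. Obtain $B$ from Lemma C.3 at $x$, with $\alpha=u^{3/2}$. Use failure probability $\delta/3$ for each. The expected cost is
$$\tilde O(N_0+uN+N_0/u^3)=\tilde O(uN).$$
Let $F_N$ be the average of $N$ fresh sample functions, and set $\hat x=x-B^{-1}\nabla F_N(x)$.

Choose coordinates in which $G(x^*)=I$. When the first stage succeeds, Theorem A.1(1) gives $\|x-x^*\|\le2\sqrt\epsilon\le2u^{3/2}$.

Let $\bar G_N$ and $\bar G$ be the averages of $\nabla^2F_N$ and $G$ along the segment $[x^*,x]\subseteq\mathcal D$. Corollary A.3 gives $\pm(\bar G_N-\bar G)\preceq u^{3/2}\bar G$, except with probability at most $2ne^{-1/(3u)}\le\delta/3$.

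Let $\mathcal E$ be the event that all three estimates succeed. On $\mathcal E$, Theorem A.1(2) shows that both $B$ and $\bar G_N$ equal $I+O(u^{3/2})$. Since $\nabla F_N(x)=\bar G_N(x-x^*)-z_N$,
$$\hat x-x^*-z_N=(I-B^{-1}\bar G_N)(x-x^*)+(B^{-1}-I)z_N.$$
The right side has norm $O(u^{3/2})\big(\sigma/\sqrt{uN}+\|z_N\|\big)$. Taking root mean squares proves the theorem. ∎

In particular, take $\delta=1/N$ and let $N\to\infty$. The expected cost is $(1+o(1))N$. The limit law of $\sqrt N(\hat x-x^*)$ is centered normal with covariance $G(x^*)^{-1}\operatorname{Cov}(\nabla f(x^*,\xi))G(x^*)^{-1}$.

## D. Lower Bounds

In this section, an algorithm may be randomized and must succeed with probability at least $9/10$ on every instance. Its cost is its largest expected number of calls.

**Theorem D.1.** *There is an absolute constant $c>0$ such that, for $\alpha,\epsilon\le c$:*

1. *The approximation problem of Theorem B.1 costs at least $c\min\{mn,\ m+n/\alpha^2\}$.*
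2. *Minimizing a finite sum of convex quadratics to accuracy $\epsilon$, with $\Delta=1$, costs at least $c(m+n)$.*
3. *Minimizing an expected value of convex quadratics to accuracy $\epsilon$, under Assumptions 1–3 with $\Delta=1$, costs at least $c(n+\beta+\sigma^2/\epsilon)$.*

An algorithm that is stopped after twenty times its cost still succeeds with probability $0.85$. So it suffices to find random instances on which every deterministic algorithm with a fixed budget fails with probability greater than $0.15$.

We use the Wishart argument of Braverman et al. (2020). A *Wishart matrix of order $d$* is $W^TW$, where $W$ is $d\times d$ with independent standard Gaussian entries.

**Lemma D.2.** *Let $A_i$ be independent Wishart matrices of order $n$, queried adaptively. Let $V_i$ be the span of the queries to $A_i$, and let $R_i$ be the SR1 residual of $A_i$ after these queries. Given the transcript, the matrices $A_i-R_i$ are known, and the $R_i$ are independent Wishart matrices on the spaces $V_i^\perp$.*

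*Proof.* We use induction on the number of queries. A new query to $A_i$ may be taken to be a unit vector $v\in V_i^\perp$, and it reveals exactly $R_iv$. Let $d=\dim V_i^\perp$. In an orthonormal basis beginning with $v$, rotational invariance gives
$$R_i=\begin{pmatrix}\chi^2&\chi h^T\\ \chi h&hh^T+R'\end{pmatrix}.\tag{3}$$
Here $\chi^2\sim\chi^2_d$, $h\sim N(0,I_{d-1})$ and $R'$ is Wishart of order $d-1$, all independent. The answer reveals only $\chi$ and $h$, and the new residual is $R'$. ∎

*Proof of Theorem D.1.* Up to constants, it is enough to treat each term separately.

*The terms $m$ and $\beta$.* For part 1, let one random component be $I$ or $4I$ with equal probability, and let the others be zero. For part 2, let one random component be $\frac m2\|x\pm e_1\|^2$ with a random sign, let the others be zero, and take $x_0=0$.

For part 3, fix a random sign. Let $f=\frac\beta2\|x\pm e_1\|^2$ with probability $1/\beta$, and $f=0$ otherwise. Assumption 3 then holds for every $\sigma$.

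With at most $m/2$ calls (respectively $\beta/2$), only zero components are seen with probability at least $1/2$. No output is correct for both alternatives, so the failure probability is at least $1/4$.

*The term $\sigma^2/\epsilon$.* Take $f=\frac12\|x-\xi e_1\|^2$, where $\xi\sim N(\pm2\sqrt\epsilon,\sigma^2)$. An $\epsilon$-optimal point identifies the sign. The relative entropy between the two laws is $8\epsilon/\sigma^2$ per sample. By Pinsker's inequality, $\Omega(\sigma^2/\epsilon)$ calls are needed.

*The term $\min\{mn,n/\alpha^2\}$.* Let $k\le m$ components be independent Wishart matrices and let the rest be zero. Allow $kn/2$ products.

The entry variances of a Wishart matrix of order $d$ sum to $d^2(d+1)$. By Lemma D.2 and convexity, any output $B$ satisfies
$$\mathbb E\big[\|B-A\|_F^2\mid\text{transcript}\big]\ge kn^3/8.$$
Conditionally, this squared norm is a polynomial of degree four in Gaussian variables. For any such polynomial $Q$, Carbery and Wright (2001, Theorem 8) give $\mathbb P(|Q|\le t\,\mathbb E|Q|)\le Ct^{1/4}$, with $C$ absolute. Hence $\|B-A\|_F^2>c_1kn^3$ with probability at least $3/4$, for an absolute $c_1>0$.

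Also $\mathbb E\|A\|_F^2\le3k^2n^3$, so $\|A\|_F^2\le12k^2n^3$ with probability at least $3/4$. Success implies $\|B-A\|_F\le\alpha\|A\|_F$. With $k=\min\{m,\lfloor c_1/(12\alpha^2)\rfloor\}$, the algorithm therefore fails with probability at least $1/2$.

*The term $n$.* We may assume $n\ge20$. Let every sample function equal $F(x)=\frac12x^TAx-e_1^Tx$, where $A$ is Wishart, and let $x_0=0$. Each call reveals at most one product with $A$. Count the output as a last query, and allow $k=\lfloor n/2\rfloor$ queries in total. We may take them to be linearly independent.

Let $y_j$ minimize $F$ over the span of the first $j$ queries, and put $b_j=e_1-Ay_j$. This vector is known from the transcript and is orthogonal to that span. Let $v$ be the next orthonormalized query, and write $b_j=av+w$ with $w\perp v$. If $R$ is the current residual, then (3), with $d=n-j$, gives
$$b_{j+1}=b_j-\frac{a\,Rv}{v^TRv}=w-\frac{ah}{\chi}.$$

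For $h\sim N(0,I_p)$ with $p\ge5$, we have the standard bound
$$\mathbb E\|z+h\|^{-2}\le\frac1{p-4+\|z\|^2}.$$
To verify it, let $J$ be Poisson with mean $\|z\|^2/2$, and put $\phi(J)=1/(p-4+2J)$. The Poisson mixture representation of the noncentral chi-squared law shows that the left side is $\mathbb E\phi(J+1)$. Moreover,
$$1=(p-4)\mathbb E\phi(J)+\|z\|^2\mathbb E\phi(J+1)\ge(p-4+\|z\|^2)\,\mathbb E\phi(J+1).$$

Apply this bound given $\chi$, and then Jensen's inequality in $\chi^2$. We obtain
$$\mathbb E\big[\|b_{j+1}\|^{-2}\mid\text{past}\big]\le\frac1{\|w\|^2+a^2(d-5)/d}\le\frac d{d-5}\,\|b_j\|^{-2}.$$
Each factor $d/(d-5)$ is at most $1+20/n$, so $\mathbb E\|b_k\|^{-2}\le e^{10}$.

By block inversion, $F(y_k)-F(x^*)=\frac12b_k^TR^{-1}b_k$, where the final residual $R$ is inverted on its range. Given the transcript, this has the law of $\|b_k\|^2/(2Z^2)$, with $Z$ standard normal. The reciprocal of the final gap therefore has expectation at most $2e^{10}$. By Markov's inequality, the final gap exceeds an absolute positive constant with probability $0.99$.

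The initial gap has the law of $1/(2Z^2)$, so it is at most $10^4$ with probability at least $0.99$. Dividing $F$ by $10^4$ and conditioning on this event completes the proof. ∎

Our last result shows that smoothness and strong convexity alone do not give an additive bound. It uses a hidden chain in the manner of Nemirovski (1994), with links assigned to random components as in Arjevani and Shamir (2017).

**Theorem D.3.** *There are absolute constants $c,C>0$ for which the following holds whenever $n\ge C\log(2mn)$. Consider finite sums on $\mathbb R^n$ that satisfy Assumptions 1 and 2 and $\ell I\preceq\nabla^2f_i\preceq LI$, with $L/\ell$ and $\Delta$ at most $(2mn)^C$. Finding a point with gap at most one costs at least*
$$c\,m\Big(\frac n{\log(2mn)}\Big)^{1/3}$$
*calls, even if each call returns the value, gradient and whole Hessian of a component.*

*Proof.* Let $T$ be the largest integer with $Tk\le n$, where $k=\lceil C_0T^2\log(2mn)\rceil$ and $C_0$ is a large constant. Choose $T$ disjoint blocks $x^{(j)}$ of $k$ coordinates each. Independently draw uniform sign vectors $v_j\in\{\pm1\}^k$ and uniform indices $\pi(j)\in\{1,\dots,m\}$. Put
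$$\gamma=\frac1{4T},\qquad a_0=1,\qquad a_j(x)=\frac{v_j^Tx^{(j)}}k.$$

*The components.* Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(0)=0$ and $\psi''(t)=t^2/(1+t^2)$ for $t>0$. Then $\psi$ is convex and $C^3$, and $\psi(t)\le t^2/2$. Also $\psi(t)\ge t^4/24$ on $[0,1]$, and $\psi(t)\ge t^2/24$ for $t\ge1$. Define
$$P_i(x)=\sum_{j:\pi(j)=i}\psi\big(a_{j-1}(x)-a_j(x)-\gamma\big),\qquad W(x)=288T\sum_{l=1}^n\psi(|x_l|-1)-1.$$
We call the summand with index $j$ in the first formula *link $j$*.

Fix a smooth convex function $\varphi$ that equals $|t|/2$ for $|t|\ge1$. With $\epsilon=1/(768mT^4)$ and $\ell=\epsilon/n$, set
$$f_i=\tfrac12(P_i+W)+\varphi(P_i-W)+\tfrac\ell2\|x\|^2.$$
The first two terms form a smoothed maximum. It is convex, it is at least $\max\{P_i,W\}$, and equality holds when $|P_i-W|\ge1$.

If $\|x\|_\infty=r\ge2$, then $P_i\le2Tr^2$ and $W\ge3Tr^2-1\ge P_i+3$. Calls at such points therefore reveal nothing about the random choices. It also follows that the second and third derivatives of $f_i$ are bounded everywhere by a polynomial in $n$.

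*Which points are nearly optimal.* We have $F\ge0$ and $F(0)\le1$. At the point whose blocks are the $v_j$ and whose other coordinates vanish, $F\le\epsilon/2$.

If $a_T(x)\le\gamma/2$, the arguments of the links sum to at least $1/2$. One of them is then at least $1/(2T)$, so $F(x)\ge2\epsilon$. Thus an $\epsilon$-optimal point must have $\|x\|_\infty<2$ and $a_T(x)>\gamma/2$.

*An ideal oracle.* Consider an oracle with a counter $j$, initially zero. When component $\pi(j+1)$ is queried, it increases the counter by one and discloses the new sign vector. It answers each query using only the links disclosed so far, including the one just disclosed.

At a point with $\|x\|_\infty<2$, its answer equals the true one provided that $|a_l(x)|\le\gamma/2$ for all $l>j$, where $j$ is the counter before the query. Given the ideal transcript, these $v_l$ are still uniform. By Hoeffding's inequality, each condition fails with probability at most $2e^{-k\gamma^2/32}$.

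Allow $mT/16$ calls. For large $C_0$, a union bound shows that all these conditions hold, for every query and for the output, with probability at least $11/12$.

When the counter reaches $j$, the index $\pi(j+1)$ is uniform and independent of the transcript. The counter therefore leaves $j$ within $m/8$ calls with probability at most $1/8$. To reach $T$ within the budget, this must happen for at least $T/2$ values of $j$. By Markov's inequality, that has probability at most $1/4$. Hence the algorithm fails to find an $\epsilon$-optimal point with probability at least $2/3$.

*Rescaling.* Finally, multiply all components by a sufficiently large fixed power of $2mn$. This makes the required accuracy at least one. Since $F$ is strongly convex with polynomially bounded third derivative, it also makes $F$ standard self-concordant. The ratio $L/\ell$ is unchanged, and $\Delta$ remains polynomial in $mn$. ∎

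## E. Discussion

For bounded $\Delta$, Theorems C.1 and D.1 determine the oracle complexity up to logarithms. It is $m+n$ for finite sums and $n+\beta+\sigma^2/\epsilon$ for expected values. The sharp dependence on $\Delta$ remains open, since Theorem D.3 excludes only a polylogarithmic one.

These results concern oracle calls in exact arithmetic. Each curvature product carries the usual $O(n^2)$ overhead of a dense quasi-Newton update, and we have not optimized constants or tested the method numerically. They concern SA-SR1, and make no claim about the unmodified SA-BFGS method.
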